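\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\OP}{O_{\mathbb P}}
\newcommand{\oP}{o_{\mathbb P}}

\title{On the Price of Replay in Adversarial Inverse Reinforcement Learning: Tight Lower Bounds from Random Matrix Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{zhang2024} analyzed adversarial inverse reinforcement learning (AIRL) in large environments with flat Dirichlet transitions, and recommended on-policy training in the source environment on the basis of a one-step variance comparison. We determine how large the advantage of on-policy reward updates is \textbf{when every method is tuned optimally}. We consider gradient updates of a state-only reward with exact policy optimization, and show that, as the state space grows, the error of the final reward is given by a scalar recursion averaged over the Mar\v{c}enko--Pastur law. With a normalized budget of $N$ transitions, the best squared error is $\Theta(1/N)$ for on-policy updates and $\Theta((\log N)/N)$ for a uniform replay buffer. The lower bound allows step sizes that are negative, adaptive, and chosen with knowledge of the environment and the true reward. The gap persists without sampling variance: after $T$ rounds the best error of replay is $\Theta(1/T)$, whereas on-policy updates converge exponentially. Importance weighting reverses the order. It removes the logarithm and beats every on-policy schedule by a constant factor. The replay lower bounds follow by writing the reciprocal of the residual polynomial as a resolvent entry and applying Boole's identity.
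\end{abstract}

\noindent
{\it Keywords:} Adversarial inverse reinforcement learning, random matrix theory, replay buffer, lower bound, reward transfer

\section{Introduction}\label{sec_intro}
Inverse reinforcement learning (IRL) infers a reward from expert behavior, in the hope that the reward remains useful after the dynamics change. Adversarial inverse reinforcement learning (AIRL) \citep{fu2018} alternates between optimizing a policy for the current reward and adjusting the reward so as to distinguish expert samples from the learner's samples. The latter can be drawn afresh from the current policy. They can also be drawn from a replay buffer of earlier experience, and in practice this is often done without importance weights \citep{kostrikov2019}.

\citet{zhang2024} placed a flat Dirichlet prior on the transition matrix $\mathbf P$ and used random matrix theory (RMT) to verify their transferability condition ${\rm rank}(\mathbf P-I)=|\mathcal S|-1$ as $|\mathcal S|\to\infty$. They attributed the remaining failures of transfer to training, observed that importance ratios add variance to a single off-policy update, and proposed to learn the reward on-policy. A comparison of single updates, however, does not say what happens to the reward that is finally transferred. Smaller steps or larger batches might remove the disadvantage. This leads to the question: \textbf{In the Dirichlet environment, can any tuning make off-policy reward recovery as accurate as on-policy reward recovery?}

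We answer this question for the reward update. To isolate it, we give the learner the exact state frequencies of the expert and solve each inner policy optimization exactly. Let $n=|\mathcal S|$, let the number of actions be fixed and at least three, and measure the mean squared error of the final reward modulo constants. The natural unit of data turns out to be of order $n^3$ transitions. Table \ref{table} lists the best errors attainable with $N$ such units, in the limit $n\to\infty$ and for large $N$.

\begin{table}[htbp]
\centering
\begin{tabular}{ll}
\toprule
Samples used in the reward update & Optimal squared error \\
\midrule
Replay with importance weights & $(J+o(1))/N$ \\
On-policy & between $(J+c)/N$ and $C/N$ \\
Replay with any power-law preference for recent data & $\Theta(1/N)$ \\
Uniform replay & $\Theta((\log N)/N)$ \\
\bottomrule
\end{tabular}
\caption{Errors after optimizing the number of rounds, the batch sizes and the step sizes. Here $J=((|\mathcal A|-1)/(|\mathcal A|-2))^3$, and $c,C>0$ depend only on $|\mathcal A|$.}
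\label{table}
\end{table}

Our main result is the lower bound in the last row. Together with the other rows, it fixes how far the on-policy recommendation extends in this model. Against uniform replay, the advantage is a logarithmic factor which tuning cannot remove, and no larger advantage can be proved. Against importance-weighted replay, on-policy updates are strictly worse.

The mechanism is visible already without noise. If the oldest batch makes up a fraction $w$ of the buffer, one might expect it to leave a squared error of order $w^2$. We prove that it leaves an error of order at least $w$, whatever the step sizes. Sampling noise that enters the buffer is forgotten just as slowly. As a result, every doubling of the buffer adds $\Omega(1/N)$ to the final error.

Section \ref{sec_related} discusses earlier work and Section \ref{sec_back} defines the model. Section \ref{sec_limit} derives the high-dimensional limit of training, and Section \ref{sec_analysis} proves the lower and upper bounds. Section \ref{sec_conc} concludes. The auxiliary lemmas of Section \ref{sec_limit} are proved in the appendix.

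\section{Related Work}\label{sec_related}
\citet{cao2021} characterized when a reward can be identified from an entropy-regularized expert. \citet{schlag2024} gave quantitative conditions for transfer, and \citet{schlag2026} obtained fast rates and a minimax lower bound in the number of expert trajectories. These results concern the information supplied by the expert, while ours concern the learner's own samples. The spectra of random Markov matrices were studied by \citet{chafai2010} and \citet{bordenave2012}. Our Lemma \ref{lem_mp} is a routine variant of their quarter-circular law.

The closest work on replay is that of \citet{chen2026}. They proved that adversarial imitation keeps sublinear regret over $K$ iterations if the reward update reuses, without correction, the data of the last $o(\sqrt K)$ policies. Our replay update has the same form as theirs, without projection. Their result is an upper bound on imitation regret and does not control the final reward.

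In optimization, averaging past gradients is a form of the heavy-ball method \citep{polyak1964}. \citet{cabot2009} studied long memory in continuous time. \citet{gadat2018} analyzed the stochastic method with power-law step sizes, and their rates for polynomial memory fall short of the usual $1/T$. Lower bounds for delayed gradients \citep{arjevani2020} exploit the absence of recent gradients, whereas a replay buffer always contains the current one. For the last iterate of gradient descent, logarithmic losses are known on nonsmooth problems when the horizon is unknown \citep{kornowski2026}, and they disappear when it is known \citep{jain2019}. The lower bound of \citet{ma2026} allows a known horizon, with a smooth convex instance that may depend on the schedule. Averaging a residual polynomial over a limiting spectrum is the method of \citet{pedregosa2020}.

In contrast to these works, we bound the error of replay for all schedules at once, with a known horizon, on one well-conditioned random ensemble. We are not aware of an earlier bound of this kind, even for quadratic objectives. The analytic tool is classical \citep{boole1857,loomis1946}, and the idea of applying weak-$L^1$ bounds to resolvent entries is familiar from localization theory \citep{aizenman1993}.

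\section{Backgrounds and Notation}\label{sec_back}
\subsection{Markov Decision Process}
Let $n=|\mathcal S|$ and $A=|\mathcal A|\ge3$. The number $A$, the discount factor $\gamma\in(0,1)$ and the temperature $\alpha>0$ are fixed as $n\to\infty$. The rows $p(\cdot|s,a)$ of $P\in\mathbb R^{nA\times n}$ are independent flat Dirichlet vectors. This is the uninformative prior of \citet{zhang2024}, imposed on each action. Since all entries are positive, their rank condition holds for every policy. The initial distribution is $u=e/n$, where $e=(1,\dots,1)^\top$. The ground truth reward $r_{gt}$ is uniform on $\{-1,1\}^n$ and independent of $P$.

A state-only reward $r\in\mathbb R^n$ has the soft value function and optimal policy
\begin{align}\label{bellman}
V_r(s)=r(s)+\alpha\log\sum_a\exp\{\gamma(PV_r)(s,a)/\alpha\},\qquad
\pi_r(a|s)\propto\exp\{\gamma(PV_r)(s,a)/\alpha\}.
\end{align}
Let $d_r$ be the discounted state distribution of $\pi_r$, let $\rho_r(s,a)=d_r(s)\pi_r(a|s)$, and let $\mu_r$ be the distribution of the next state. Thus
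\begin{align}\label{flow}
\mu_r=P^\top\rho_r,\qquad d_r=(1-\gamma)u+\gamma\mu_r .
\end{align}
A \emph{transition from $\pi_r$} is a triple $(s,a,s')$ with $(s,a)\sim\rho_r$ and $s'\sim p(\cdot|s,a)$.

\subsection{On-policy and Off-policy Reward Updates}
AIRL is built on the maximum causal entropy objective \citep{ziebart2010}, whose gradient in $r$ is proportional to $d_{r_{gt}}-d_r=\gamma(\mu_{r_{gt}}-\mu_r)$. Up to a factor, this difference of state frequencies is also the gradient of AIRL's logistic objective in its state-only reward term, at a discriminator that outputs $1/2$. We study the resulting gradient method, and do not model a learned shaping network.

Start from $r_1=0$. In round $t=1,\dots,T$, draw $m_t$ independent transitions from $\pi_{r_t}$, let $\hat\mu_t$ be the empirical distribution of their next states, and set
\begin{align}\label{update}
r_{t+1}=r_t+\eta_t\,\frac{n^2}{c_0}\,(\mu_{r_{gt}}-\tilde\mu_t),\qquad c_0=\frac{\gamma(A-1)}{\alpha A}.
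\end{align}
The factor $n^2/c_0$ normalizes the mean curvature of the objective to one. We also normalize the batch sizes:
\begin{align*}
b_t=c_0^2\,m_t/n^3,\qquad N_t=b_1+\dots+b_t,\qquad N=N_T .
\end{align*}
We call $N$ the \emph{budget}. The estimate $\tilde\mu_t$ is formed by one of three rules.
\begin{itemize}
\item \textbf{On-policy:} $\tilde\mu_t=\hat\mu_t$.
\item \textbf{Replay} with weights $w_k>0$: $\tilde\mu_t=W_t^{-1}\sum_{k\le t}w_k\hat\mu_k$, where $W_t=\sum_{k\le t}w_k$. Replay is \emph{uniform} if $w_k=b_k$, so that all stored transitions count equally.
\item \textbf{Importance-weighted replay:} $\tilde\mu_t=N_t^{-1}\sum_{k\le t}b_k\hat\mu_{k\to t}$. Here $\hat\mu_{k\to t}$ is formed like $\hat\mu_k$, except that each transition is multiplied by the ratio $\pi_{r_t}(a|s)/\pi_{r_k}(a|s)$.
\end{itemize}
For the first two rules we also consider \emph{exact runs}, in which each $\hat\mu_k$ is replaced by $\mu_{r_k}$.

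The numbers $T$, $m_t$ and $w_t$ are deterministic and may depend on $n$. The step size $\eta_t\in\mathbb R$ may be any measurable function of $P$, $r_{gt}$ and the first $t$ batches.

\begin{definition}[Admissible runs]\label{def_adm}
A sequence of runs indexed by $n$ is admissible if $\sum_t|\eta_t|$ is bounded in probability and, unless the runs are exact, the following hold as well: $N$ is bounded; for uniform replay, $b_1$ is bounded away from zero; for the other rules, $\min_tb_t$ is bounded away from zero.
\end{definition}

Thus uniform replay may, after a warm-up batch, update the reward after every single transition. The constants in our lower bounds do not depend on the bounds in Definition \ref{def_adm}. Any fixed choice of $T$ and $(b_t,w_t,\eta_t)_{t\le T}$ gives an admissible sequence after rounding $m_t$ to integers.

With $\Pi=I-ee^\top/n$, the error of the final reward modulo constants is
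\begin{align*}
\mathcal E_n=n^{-1}\|\Pi(r_{T+1}-r_{gt})\|^2 .
\end{align*}

\begin{remark}
The quantity $\mathcal E_n$ measures failure of the transfer criterion of \citet{zhang2024}, which asks that the two optimal Q-functions differ by a function of the state alone. Choose distinct states $\sigma_1,\dots,\sigma_A$ uniformly at random, and consider the target environment in which action $a$ always leads to $\sigma_a$. There $Q_r(s,a)=r(s)+\gamma r(\sigma_a)+{\rm const}$. The variance of $Q_{r_{T+1}}(s,a)-Q_{r_{gt}}(s,a)$ over a uniform action, averaged over the target, is therefore $\gamma^2\frac{A-1}{A}\frac{n}{n-1}\mathcal E_n$.
\end{remark}

\subsection{Notation on Random Matrix Theory}
Put $y=1/(A-1)\le1/2$ and $\lambda_\pm=(1\pm\sqrt y)^2$. The Mar\v{c}enko--Pastur law with ratio $y$ is
\begin{align*}
\dd\nu(\lambda)=\frac{\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}}{2\pi y\lambda}\dd\lambda,\qquad\lambda\in[\lambda_-,\lambda_+].
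\end{align*}
Its first two inverse moments are $\int\lambda^{-1}\dd\nu=(1-y)^{-1}$ and $J:=\int\lambda^{-2}\dd\nu=(1-y)^{-3}$. We use the constants
\begin{align*}
\kappa=\frac{\pi^2y}{48\lambda_+^2},\qquad q=\frac{2\sqrt y}{1+y}<1 .
\end{align*}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$, and $\delta_i$ for a standard basis vector. The symbols $\OP$ and $\oP$ refer to $n\to\infty$. Positive constants $c,C$ are independent of $n$ and may change between occurrences. In Section \ref{sec_analysis} they depend only on $A$ unless indicated.

\section{Training Dynamics in High Dimensions}\label{sec_limit}
The limit of \eqref{update} is a scalar recursion. Let $x_1,\xi_1,\dots,\xi_T$ be independent centered Gaussian variables with ${\rm Var}\,x_1=1$ and ${\rm Var}\,\xi_t=1/b_t$. For exact runs let $\xi_t=0$. Given $\lambda$ and deterministic step sizes, define
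\begin{align}\label{scalar}
x_{t+1}=x_t-\eta_t(\lambda\bar x_t+\zeta_t),
\end{align}
where
\begin{align*}
(\bar x_t,\zeta_t)=
\begin{cases}
(x_t,\ \xi_t)&\text{(on-policy)},\\
\big(W_t^{-1}\sum_{k\le t}w_kx_k,\ \ W_t^{-1}\sum_{k\le t}w_k\xi_k\big)&\text{(replay)},\\
\big(x_t,\ \ N_t^{-1}\sum_{k\le t}b_k\xi_k\big)&\text{(importance-weighted replay)}.
\end{cases}
\end{align*}
The \emph{risk} is the following deterministic, continuous function of the schedule $(b_t,w_t,\eta_t)_{t\le T}$:
\begin{align*}
R=\int\E[x_{T+1}^2]\dd\nu(\lambda).
\end{align*}

\begin{theorem}\label{thm_limit}
For every admissible sequence of runs, $\mathcal E_n-R\to0$ in probability, where the function $R$ is evaluated at the realized step sizes.
\end{theorem}

The proof uses four lemmas. Let $G=P\Pi$, which is $P$ with $1/n$ subtracted from each entry. Let $\Gamma$ be the orthogonal projection of $\mathbb R^{nA}$ that subtracts, at each state, the mean over actions. Define
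\begin{align*}
H=\frac{n}{A-1}\,G^\top\Gamma G,\qquad B_j=\Pi H^j\quad(j\ge0).
\end{align*}
Since $Ge=0$, each $B_j$ is symmetric and $GH^j=GB_j$.

\begin{lemma}\label{lem_mp}
There is a constant $K_0$ such that the event $\Omega_n=\{\|G\|\le K_0n^{-1/2}\}$ has probability tending to one. For every $j$, $n^{-1}\tr B_j\to\int\lambda^j\dd\nu$ in probability.
\end{lemma}

\begin{lemma}\label{lem_lin}
On $\Omega_n$, for large $n$, the following hold.
\begin{itemize}
\item[(i)] For every $r$, $\|d_r-u\|+\|\mu_r-u\|\le C/n$.
\item[(ii)] If $\|r\|\le L\sqrt n$, then, with $C$ depending on $L$, we have $\min_{s,a}\pi_r(a|s)\ge1/C$, $\|\pi_r-\pi_0\|\le C$, $\|d_r-d_0\|\le Cn^{-3/2}$, and
\begin{align*}
\Big\|\frac{n^2}{c_0}(\mu_r-\mu_0)-Hr\Big\|\le C\big(\sqrt n\,\|Gr\|_\infty+1\big).
\end{align*}
\end{itemize}
Here the subscript $0$ on $\pi$, $d$ and $\mu$ refers to the zero reward.
\end{lemma}

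Number all transitions in the order in which they are drawn. If transition $i$ belongs to round $t$ and has next state $s_i'$, put $Y_i=\delta_{s_i'}-\mu_{r_t}$. Define
\begin{align*}
M_i=\frac{c_0}{n}\sum_{l\le i}Y_l,\qquad \tau_i=\frac{c_0^2\,i}{n^3},\qquad\bm\xi_t=\frac{n^2}{c_0}(\hat\mu_t-\mu_{r_t}).
\end{align*}
If $i$ is the last index of round $t$, then $M_i=\sum_{k\le t}b_k\bm\xi_k$ and $\tau_i=N_t$.

\begin{lemma}\label{lem_noise}
Suppose that $N$ is bounded. For each fixed $j$, the following quantities are $\oP(1)$:
\begin{gather*}
\|GB_jr_{gt}\|_\infty,\qquad \max_i\|GB_jM_i\|_\infty,\qquad n^{-1}\max_i|r_{gt}^\top B_jM_i|,\\
n^{-1}|r_{gt}^\top B_jr_{gt}-\tr B_j|,\qquad n^{-1}\max_{l\le i}|M_l^\top B_jM_i-\tau_l\tr B_j|.
\end{gather*}
The two statements that do not involve $M_i$ also hold for exact runs.
\end{lemma}

\begin{lemma}\label{lem_is}
For admissible importance-weighted replay and each $L$, on the event $\max_{k\le t}\|r_k\|\le L\sqrt n$,
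\begin{align*}
\Big\|\frac{n^2}{c_0}(\tilde\mu_t-\mu_{r_t})-\frac1{N_t}\sum_{k\le t}b_k\bm\xi_k\Big\|=\OP\big(\sqrt{\log n}\big).
\end{align*}
\end{lemma}

\noindent\textbf{Proof of Theorem \ref{thm_limit}:}
\begin{proof}
By choosing $L$ large, we may work on the intersection of $\Omega_n$ with $\{\sum_t|\eta_t|\le L\}$. There $\|H\|\le C$. Define $\bm x_t,\bm\zeta_t\in\mathbb R^n$ by the recursion \eqref{scalar} with the realized step sizes and with $(\lambda,x_1,\xi_k)$ replaced by $(H,-r_{gt},\bm\xi_k)$. Unrolling the recursion gives
\begin{align}\label{series}
\bm x_t=\sum_{j\ge0}H^j\Big(a_{tj}\bm x_1+\sum_k a_{tjk}\bm\zeta_k\Big),\qquad
|a_{tj}|\le\frac{L^j}{j!},\quad\sum_k|a_{tjk}|\le\frac{L^{j+1}}{(j+1)!}.
\end{align}
Indeed, $\bar{\bm x}_t$ is a convex combination of $\bm x_1,\dots,\bm x_t$. By induction on $t$, the two quantities are therefore at most the elementary symmetric polynomials of degrees $j$ and $j+1$ in $|\eta_1|,\dots,|\eta_{t-1}|$. The scalar recursion has the same expansion with the same coefficients.

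Each $\bm\zeta_k$ is a linear combination of the vectors $M_i$ at the ends of rounds. The absolute values of its coefficients sum to at most $1/b_1$ for uniform replay, and to at most $2/\min_tb_t$ otherwise. Lemma \ref{lem_noise} with $j=0$ gives $\max_i\|M_i\|=\OP(\sqrt n)$. Hence the terms $j>j_0$ of \eqref{series}, divided by $\sqrt n$, become negligible as $j_0\to\infty$, uniformly in $t$ and $n$. To the remaining terms we apply Lemmas \ref{lem_mp} and \ref{lem_noise}. The scalar sums $\sum_{k\le t}b_k\xi_k$ are uncorrelated with $x_1$, and their covariance at times $t$ and $t'$ is $\min(N_t,N_{t'})$. These are exactly the limits in Lemma \ref{lem_noise}. We obtain
\begin{align}\label{linear}
n^{-1}\|\Pi\bm x_{T+1}\|^2=R+\oP(1),\qquad\max_t\|\bm x_t\|=\OP(\sqrt n),\qquad\max_t\|G\bm x_t\|_\infty=\oP(1).
\end{align}

It remains to compare $\bm x_t$ with the true error. Let $\varepsilon_t=n^{-1/2}\max_{k\le t}\|r_k-r_{gt}-\bm x_k\|$, so that $\varepsilon_1=0$. Discarding another event of small probability, assume that $\max_t\|\bm x_t\|\le L'\sqrt n$. As long as $\varepsilon_t\le1$, all $k\le t$ satisfy
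\begin{align*}
\|r_k\|\le(L'+2)\sqrt n,\qquad\|Gr_k\|_\infty\le K_0\varepsilon_t+\oP(1).
\end{align*}
Apply Lemma \ref{lem_lin}(ii) to $r_{gt}$ and to these $r_k$, and use Lemma \ref{lem_is} for the third rule. Subtracting the linear recursion from \eqref{update} yields
\begin{align*}
\varepsilon_{t+1}\le\varepsilon_t+C|\eta_t|(\varepsilon_t+\varepsilon^*),
\end{align*}
where $\varepsilon^*=\oP(1)$ does not depend on $t$. Whenever $\varepsilon^*\exp(CL)\le1$, induction gives $\varepsilon_{T+1}\le\varepsilon^*\exp(CL)$. Together with \eqref{linear}, this proves the theorem.
\end{proof}

\section{Reward Recovery Analysis}\label{sec_analysis}
Theorem \ref{thm_limit} reduces the comparison of the three rules to a comparison of their risks. We first treat exact runs (Section \ref{sec_exact}), then prove the lower bound under sampling (Section \ref{sec_noisy}), and finally determine the optimal rates (Section \ref{sec_rates}).

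\subsection{Replay without Sampling Variance}\label{sec_exact}
\begin{theorem}\label{thm_exact}
For exact runs, the following statements hold.
\begin{enumerate}
\item Replay with any positive weights and any real step sizes has $R\ge\kappa\lambda_-^2\,w_1/W_T$.
\item For replay with equal weights, $\kappa\lambda_-^2/T\le\inf_\eta R\le C/T$.
\item On-policy updates with $\eta_t=1/(1+y)$ have $R\le q^{2T}$.
\end{enumerate}
\end{theorem}

In an exact run with replay, $x_t=f_t(\lambda)x_1$, where the residual polynomials are given by
\begin{align}\label{residual}
f_1=1,\qquad f_{t+1}=f_t-\frac{\eta_t\lambda}{W_t}\sum_{k\le t}w_kf_k .
\end{align}
The next lemma is the source of both lower bounds for replay.

\begin{lemma}\label{lem_key}
For all $T$, all positive weights and all real step sizes, $f=f_{T+1}$ satisfies
\begin{align*}
\int\frac{f(\lambda)^2}{\lambda^2}\dd\nu(\lambda)\ge\kappa\,\frac{w_1}{W_T}.
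\end{align*}
\end{lemma}

\begin{proof}
Summing \eqref{residual} backwards from $T+1$ gives
\begin{align*}
f_k=f+\lambda\sum_{t=k}^T\frac{\eta_t}{W_t}\sum_{l\le t}w_lf_l,\qquad k=1,\dots,T.
\end{align*}
Define $v,h\in\mathbb R^T$ and a $T\times T$ matrix $K$ by
\begin{align*}
v_k=\sqrt{w_k}\,f_k,\qquad h_k=\sqrt{w_k},\qquad K_{kl}=\sqrt{w_kw_l}\sum_{t=\max(k,l)}^T\frac{\eta_t}{W_t}.
\end{align*}
Then $(I-\lambda K)v=f(\lambda)h$. The matrix $K$ is real, symmetric and independent of $\lambda$. Whenever $1/\lambda$ is not an eigenvalue of $K$, we can solve for $v$ and read off its first coordinate:
\begin{align}\label{resolvent}
\sqrt{w_1}=\frac{f(\lambda)}{\lambda}\,F(1/\lambda),\qquad F(z):=\delta_1^\top(zI-K)^{-1}h .
\end{align}
By the spectral theorem and the Cauchy--Schwarz inequality,
\begin{align*}
F(z)=\sum_j\frac{\beta_j}{z-z_j},\qquad z_j,\beta_j\in\mathbb R,\qquad\sum_j|\beta_j|\le\|\delta_1\|\,\|h\|=\sqrt{W_T}.
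\end{align*}

Boole's identity \citep{boole1857,loomis1946} states that, if all $\beta_j$ are positive and $s>0$, the set $\{z\in\mathbb R:|\sum_j\beta_j/(z-z_j)|>s\}$ has Lebesgue measure $2\sum_j\beta_j/s$. Apply it at level $s/2$ to the terms of $F$ with positive coefficients and to those with negative coefficients. It follows that $\{|F|>s\}$ has measure at most $4\sqrt{W_T}/s$.

Under $\nu$, the density of $1/\lambda$ equals $\lambda\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}/(2\pi y)$, which is at most $D:=\lambda_+/(\pi\sqrt y)$. Hence \eqref{resolvent} gives
\begin{align*}
\nu\{|f(\lambda)|/\lambda<s\}\le\Lambda s\quad\text{for all }s>0,\qquad\Lambda:=4D\sqrt{W_T/w_1}.
\end{align*}
Therefore
\begin{equation*}
\int\frac{f^2}{\lambda^2}\dd\nu\ge\int_0^{1/\Lambda}2s(1-\Lambda s)\dd s=\frac1{3\Lambda^2}=\kappa\,\frac{w_1}{W_T}.\qedhere
\end{equation*}
\end{proof}

The matching construction takes one step each time the weight of the buffer doubles. This turns replay into the heavy-ball method of \citet{polyak1964} with momentum $1/2$.

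\begin{lemma}\label{lem_double}
Consider replay with $W_t=2W_{t-1}$ for $t\ge2$ and $\eta_t=2$ for all $t$. Then
\begin{align*}
R\le C\Big(2^{-T}+\sum_{t=1}^T\frac{2^{t-T}}{b_t}\Big).
\end{align*}
For exact runs the sum is omitted.
\end{lemma}

\begin{proof}
We have $x_2=(1-2\lambda)x_1-2\xi_1$. For $t\ge2$, the direction $g_t=\lambda\bar x_t+\zeta_t$ satisfies $2g_t=g_{t-1}+\lambda x_t+\xi_t$, and so
\begin{align*}
x_{t+1}=(3/2-\lambda)x_t-x_{t-1}/2-\xi_t .
\end{align*}
Since $y\le1/2$, we have $[\lambda_-,\lambda_+]\subseteq[3/2-\sqrt2,\,3/2+\sqrt2]$. We may thus write $3/2-\lambda=\sqrt2\cos\psi$, and then $2\sin^2\psi\ge(\lambda_+-\lambda)(\lambda-\lambda_-)$. In particular $\int\sin^{-2}\psi\dd\nu<\infty$. With $U_j=2^{-j/2}\sin((j+1)\psi)/\sin\psi$, the solution of the recursion is
\begin{align*}
x_{T+1}=U_{T-1}x_2-\tfrac12U_{T-2}x_1-\sum_{t=2}^TU_{T-t}\xi_t .
\end{align*}
The claim follows from $\|U_j\|_\nu^2\le C2^{-j}$ and independence.
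\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm_exact}:}
\begin{proof}
Statement 1, and hence the lower bound in Statement 2, follows from $R=\int f^2\dd\nu$ and Lemma \ref{lem_key}. For the upper bound, take $\eta_t=2$ for $t=1,2,4,\dots$ and $\eta_t=0$ otherwise. Merge the rounds between consecutive nonzero steps, which share the same iterate. Lemma \ref{lem_double} then applies with $\lfloor\log_2T\rfloor+1$ rounds and gives $R\le C/T$. Statement 3 follows from $|1-\lambda/(1+y)|\le q$ on $[\lambda_-,\lambda_+]$.
\end{proof}

\begin{remark}
With equal weights and a fixed step size $\eta>0$, the solution of \eqref{residual} is the Laguerre polynomial $f(\lambda)=L_T(\eta\lambda)$. Fej\'er's formula \citep[Theorem 8.22.1]{szego1975} then gives $R=\Theta(T^{-1/2})$. Tuning therefore improves the exponent from $1/2$ to $1$, and no further.
\end{remark}

\subsection{Can Tuning Remove the Cost of Uniform Replay?}\label{sec_noisy}
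The rate in Theorem \ref{thm_exact} has the same order as the usual statistical error, so one might hope that sampling noise hides the cost of replay. The following theorem rules this out.

\begin{theorem}\label{thm_main}
For uniform replay with budget $N$, any number of rounds, any batch sizes and any real step sizes,
\begin{align}\label{main}
R\ge\frac{\kappa}{2}\cdot\frac{\log(\lambda_-^2N)}{N}.
\end{align}
Consequently, every admissible sequence of runs of uniform replay satisfies $\mathcal E_n\ge\kappa\log(\lambda_-^2N)/(2N)-\oP(1)$.
\end{theorem}

\noindent\textbf{Proof of Theorem \ref{thm_main}:}
\begin{proof}
We may assume that $N>\lambda_-^{-2}$. Splitting a batch into two, with a zero step between them, does not change the law of $x_{T+1}$. We may therefore also assume that $N_j=\lambda_-^{-2}$ for some $j$.

For uniform replay, ${\rm Cov}(\zeta_k,\zeta_t)=1/N_{\max(k,t)}$. It follows that $x_1$, $\zeta_T$ and the increments $\Delta_k=\zeta_k-\zeta_{k-1}$, $2\le k\le T$, are pairwise uncorrelated, and
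\begin{align*}
\sigma_k^2:={\rm Var}\,\Delta_k=\frac1{N_{k-1}}-\frac1{N_k}.
\end{align*}

Let $f^{(k)}$ be the final residual polynomial in \eqref{residual} when $\eta_1,\dots,\eta_{k-1}$ are replaced by zero, and let $f=f^{(1)}$. Under this modified schedule the first $k$ rounds merge into one round of weight $N_k$. Lemma \ref{lem_key} gives
\begin{align}\label{restart}
\int\frac{(f^{(k)})^2}{\lambda^2}\dd\nu\ge\kappa\,\frac{N_k}{N}.
\end{align}

These polynomials also describe the response to noise. Run \eqref{scalar} with the inputs $x_1=0$ and $\zeta_t={\mathbb I}_{\{t\ge k\}}$. Then $1+\lambda x_t$ equals $1$ for $t\le k$ and obeys \eqref{residual} for $t\ge k$. The output is thus $x_{T+1}=(f^{(k)}-1)/\lambda$. The actual noise can be written as
\begin{align*}
\zeta_t=\zeta_T+\sum_{k=2}^T\Delta_k\big({\mathbb I}_{\{t\ge k\}}-1\big),
\end{align*}
so by linearity
\begin{align*}
x_{T+1}=f\,x_1+\frac{f-1}{\lambda}\,\zeta_T+\sum_{k=2}^T\frac{f^{(k)}-f}{\lambda}\,\Delta_k .
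\end{align*}

The terms on the right are uncorrelated. Keep the first term and those with $k>j$, and use $(f^{(k)}-f)^2\ge\frac12(f^{(k)})^2-f^2$:
\begin{align*}
\E[x_{T+1}^2]\ge f^2\Big(1-\frac1{\lambda^2}\sum_{k>j}\sigma_k^2\Big)+\frac12\sum_{k>j}\sigma_k^2\,\frac{(f^{(k)})^2}{\lambda^2}.
\end{align*}
The bracket is nonnegative on the support of $\nu$, because $\sum_{k>j}\sigma_k^2\le1/N_j=\lambda_-^2$. Integrating and applying \eqref{restart}, we conclude that
\begin{align*}
R\ge\frac{\kappa}{2N}\sum_{k>j}\Big(\frac{N_k}{N_{k-1}}-1\Big)\ge\frac{\kappa}{2N}\log\frac{N}{N_j}.
\end{align*}
This is \eqref{main}. Since it holds for every value of the step sizes, the statement about $\mathcal E_n$ follows from Theorem \ref{thm_limit}.
\end{proof}

\begin{remark}
The proofs of Lemma \ref{lem_key} and \eqref{main} use only that $\nu$ has a bounded density supported in a compact subinterval of $(0,\infty)$. With a different $\kappa$, they apply to gradient descent with uniformly averaged past gradients on quadratics with any such spectrum. Some spread of the spectrum is necessary: if $\nu$ is a point mass at $\lambda$, one step of size $1/\lambda$ has risk $1/(\lambda^2N)$.
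\end{remark}

\subsection{Optimal Rates of the Update Rules}\label{sec_rates}
Let $R_{\rm on}(N)$, $R_{\rm unif}(N)$ and $R_{\rm iw}(N)$ be the infima of the risk for on-policy updates, uniform replay and importance-weighted replay. Each infimum is over $T$, the step sizes, and the batch sizes with sum $N$. For $\theta>0$, define $R_\theta(N)$ in the same way for replay with $W_t=N_t^{1+\theta}$. For small batches, these weights make the $i$-th transition count in proportion to $i^\theta$.

\begin{theorem}\label{thm_rates}
As $N\to\infty$, the following statements hold.
\begin{enumerate}
\item $R_{\rm unif}(N)=\Theta((\log N)/N)$.
\item $R_\theta(N)=\Theta(1/N)$ for every fixed $\theta>0$.
\item $R_{\rm iw}(N)=(J+o(1))/N$.
\item $(J+c)/N\le R_{\rm on}(N)\le C/N$ for some $c,C>0$ and all large $N$.
\end{enumerate}
All upper bounds are attained with $O(\log N)$ rounds.
\end{theorem}

\noindent\textbf{Proof of Theorem \ref{thm_rates}:}
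\begin{proof}
We begin with a bound common to all rules. Write $x_{T+1}=f(\lambda)x_1+\sum_kv_k(\lambda)\xi_k$. The inputs $x_1=1$ and $\xi_k=-\lambda$ make \eqref{scalar} stationary, so $f-\lambda\sum_kv_k=1$. By the Cauchy--Schwarz inequality, $1\le(f^2+\sum_kv_k^2/b_k)(1+\lambda^2N)$. Hence
\begin{align}\label{common}
R\ge\int\frac{\dd\nu(\lambda)}{1+\lambda^2N}=\frac{J-o(1)}{N}.
\end{align}

\emph{Statement 1.} The lower bound is Theorem \ref{thm_main}. For the upper bound take $T=\lceil\log_2N\rceil$ and $N_t=2^{t-T}N$. Then $b_t\ge2^{t-T-1}N$, and Lemma \ref{lem_double} gives $R\le C(1+2T)/N$.

\emph{Statement 2.} The lower bound is \eqref{common}. Take the same $T$ and $N_t=2^{(t-T)/(1+\theta)}N$. Then $W_t$ doubles in each round and $b_t\ge(1-2^{-1/(1+\theta)})N_t$. The sum in Lemma \ref{lem_double} is at most $C_\theta N^{-1}\sum_{t\le T}2^{(t-T)\theta/(1+\theta)}$, which is $O(1/N)$.

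\emph{Statement 3.} The lower bound is again \eqref{common}. Take the least $T\ge2$ with $q^T\le1/N$, and let $\eta_t=\eta=1/(1+y)$. Put $b_1=N-1$ and divide the remaining unit of budget equally among the other rounds. Then ${\rm Var}(\zeta_t-\xi_1)\le1/(N(N-1))$, and
\begin{align*}
x_{T+1}=-\frac{\xi_1}{\lambda}+(1-\eta\lambda)^T\Big(x_1+\frac{\xi_1}{\lambda}\Big)-\eta\sum_{t=1}^T(1-\eta\lambda)^{T-t}(\zeta_t-\xi_1).
\end{align*}
The last two terms have standard deviation $O(1/N)$, uniformly on $[\lambda_-,\lambda_+]$. The first has risk $J/(N-1)$.

\emph{Statement 4.} For the upper bound, keep $T$ and $\eta$ from the previous paragraph and take $b_t\propto q^{T-t}$. Then
\begin{align*}
R\le q^{2T}+\sum_{t=1}^T\frac{q^{2(T-t)}}{b_t}\le\frac1{N^2}+\frac1{(1-q)^2N}.
\end{align*}

For the lower bound, consider any schedule and put $Z_k=\lambda^{-1}\prod_{t=k+1}^T(1-\eta_t\lambda)\in L^2(\nu)$. Then $Z_T=1/\lambda$ and $Z_k-Z_{k-1}=\eta_k\lambda Z_k$. Solving \eqref{scalar} gives
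\begin{align}\label{length}
R=\|\lambda Z_0\|_\nu^2+\sum_{k=1}^T\frac{\|Z_k-Z_{k-1}\|_\nu^2}{b_k}\ge\lambda_-^2\|Z_0\|_\nu^2+\frac{\ell^2}{N},
\end{align}
where $\ell=\sum_k\|Z_k-Z_{k-1}\|_\nu$ is the length of the polygonal path $Z_T,Z_{T-1},\dots,Z_0$. We may assume that $R\le2J/N$, and then $\|Z_0\|_\nu=O(N^{-1/2})$.

The path thus runs from $Z_T$, which has norm $\sqrt J$, to a point near zero. It cannot start in the direction of zero, because the cosine of the angle between $\lambda Z_T=1$ and $Z_T$ is
\begin{align*}
(1-y)^{-1}/\sqrt J=\sqrt{1-y}\le1-y/2 .
\end{align*}
By continuity, there is $\delta\in(0,\sqrt J/2)$, depending only on $y$, such that the cosine between $\lambda Z$ and $Z_T$ has absolute value at most $1-y/4$ whenever $\|Z-Z_T\|_\nu\le\delta$. For large $N$ the path leaves this ball, so the segments that start in the ball have total length at least $\delta$. Projecting the path onto the direction of $Z_T$ gives
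\begin{align*}
\sqrt J-\|Z_0\|_\nu\le\ell-y\delta/4 .
\end{align*}
Hence $\ell\ge\sqrt J+y\delta/8$ for large $N$, and \eqref{length} completes the proof.
\end{proof}

\begin{remark}
By Lemma \ref{lem_lin}, the ratio $\pi_{r'}(a|s)/\pi_r(a|s)$ has variance $O(1/n)$ under $\rho_r$ whenever $\|r\|,\|r'\|=O(\sqrt n)$. The ratio variance emphasized by \citet{zhang2024} therefore vanishes in the Dirichlet environment at a fixed temperature. Omitting these nearly constant ratios nevertheless costs a factor $\log N$.
\end{remark}

\section{Conclusion}\label{sec_conc}
We determined the optimal accuracy of on-policy and off-policy reward updates in large Dirichlet environments. Letting $n\to\infty$ first and then $\varepsilon\to0$, squared error $\varepsilon$ takes $\Theta(n^3/\varepsilon)$ transitions with on-policy updates and $\Theta(n^3\varepsilon^{-1}\log(1/\varepsilon))$ with uniform replay. With exact frequencies, the corresponding numbers of rounds are $O(\log(1/\varepsilon))$ and $\Theta(1/\varepsilon)$. Any power-law preference for recent data removes the logarithm, and importance weights make replay strictly better than on-policy sampling.

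These are bounds for the last iterate of \eqref{update} along admissible runs. They are not information-theoretic limits, and they do not cover iterate averaging or preconditioned steps. Two extensions seem most useful. The first is to include the error of an inexact policy optimizer, such as the critic considered by \citet{zhang2024}. The second is to treat a first-in-first-out buffer after it has filled, where the symmetric representation \eqref{resolvent} is no longer available.

\appendix
\section{Proofs}
\noindent\textbf{Proof of Lemma \ref{lem_mp}:}
\begin{proof}
Realize $P$ by normalizing the rows of an $nA\times n$ matrix of independent exponential variables with mean one. Let $X$ be that matrix with $1$ subtracted from each entry, and let $D$ be the diagonal matrix of the original row means. Then $G=n^{-1}D^{-1}X\Pi$. Chernoff's inequality and a union bound give $\|D-I\|=\oP(1)$. The entries of $X$ are i.i.d.\ with mean zero, variance one and finite fourth moment, so $n^{-1/2}\|X\|\to1+\sqrt A$ \citep{yin1988}. This proves the first assertion. It also shows that
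\begin{align*}
\|H-\Pi\tilde H\Pi\|=\oP(1),\qquad\tilde H:=\frac{X^\top\Gamma X}{n(A-1)}.
\end{align*}

By \citet[Theorem 1.1]{silverstein1995}, the empirical spectral distribution of $n^{-1}\Gamma XX^\top\Gamma$ converges to a limit that depends only on the aspect ratio and the limiting spectrum of $\Gamma$, and not on the law of the standardized entries. The same then holds for $\tilde H$, whose nonzero eigenvalues agree with those of this matrix up to the factor $A-1$. The projection $\Gamma$ has rank $n(A-1)$. For Gaussian entries, $\tilde H$ is thus a normalized $n\times n$ Wishart matrix with $n(A-1)$ degrees of freedom, so the limit is $\nu$ \citep{marchenko1967}. Finally, $\tilde H-\Pi\tilde H\Pi$ has rank at most two, and all these matrices have bounded norm with probability tending to one. The moments therefore converge.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem_lin}:}
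\begin{proof}
(i) By \eqref{flow}, $\mu_r-u=G^\top\rho_r$ and $d_r-u=\gamma G^\top\rho_r$. Hence $\|\rho_r\|\le\|d_r\|\le n^{-1/2}+\|G\|\|\rho_r\|$. For large $n$ this gives $\|\rho_r\|\le2n^{-1/2}$, and (i) follows.

(ii) Let $z=\gamma GV_r/\alpha$, so that $\pi_r(\cdot|s)$ is the softmax of $z(s,\cdot)$. By \eqref{bellman}, $V_r=r+\alpha g+{\rm const}\cdot e$, where $g(s)=\log(A^{-1}\sum_a\exp z(s,a))$. Since $|g(s)|\le\max_a|z(s,a)|$, we have $\|g\|\le\|z\|$. From $z=(\gamma/\alpha)Gr+\gamma Gg$ we obtain
\begin{align*}
\|z\|\le C,\qquad\|z-(\gamma/\alpha)Gr\|\le Cn^{-1/2},\qquad\|z\|_\infty\le C\epsilon,
\end{align*}
where $\epsilon:=\|Gr\|_\infty+n^{-1/2}$. The policy $\pi_0$ is uniform, and the softmax has bounded first and second derivatives. Consequently $\min\pi_r\ge1/C$, $\|\pi_r-\pi_0\|\le C$, $\|\pi_r-\pi_0\|_\infty\le C\epsilon$, and
\begin{align}\label{policy}
\Big\|\pi_r-\pi_0-\frac{\gamma}{\alpha A}\Gamma Gr\Big\|\le C\|z\|_\infty\|z\|+Cn^{-1/2}\le C\epsilon .
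\end{align}

Write $(d\circ\pi)(s,a)=d(s)\pi(a|s)$. Then
\begin{align*}
\rho_r-\rho_0=n^{-1}(\pi_r-\pi_0)+(d_r-u)\circ(\pi_r-\pi_0)+(d_r-d_0)\circ\pi_0 .
\end{align*}
The first term has norm at most $C/n$. By (i), the second has norm at most $C\epsilon/n\le C/n$. The third has norm at most $\|d_r-d_0\|\le\|G\|\|\rho_r-\rho_0\|$, and can be absorbed into the left side. Thus $\|\rho_r-\rho_0\|\le C/n$ and $\|d_r-d_0\|\le Cn^{-3/2}$. Combining these bounds with \eqref{policy},
\begin{align*}
\Big\|\rho_r-\rho_0-\frac{\gamma}{\alpha An}\Gamma Gr\Big\|\le\frac{C\epsilon}{n}.
\end{align*}
Multiplying by $n^2G^\top/c_0$ and using $\mu_r-\mu_0=G^\top(\rho_r-\rho_0)$ gives the last assertion.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem_noise}:}
\begin{proof}
Condition on a matrix $P$ in $\Omega_n$ and write $B=B_j$. Then $\|B\|\le C$, and each row of $GB$ has norm at most $Cn^{-1/2}$. Hoeffding's inequality and a union bound give $\|GBr_{gt}\|_\infty=\oP(1)$. The form $r_{gt}^\top Br_{gt}$ has mean $\tr B$ and variance at most $2\|B\|_F^2\le Cn$. This proves the two statements that do not involve $M_i$.

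Now condition on $r_{gt}$ as well. There are $O(n^3)$ transitions. The vectors $Y_i$ are martingale differences with $\|Y_i\|\le\sqrt2$, even for adaptive step sizes, because $r_t$ is determined before round $t$ begins. Their conditional covariances $\Sigma_i={\rm Diag}(\mu_{r_t})-\mu_{r_t}\mu_{r_t}^\top$ satisfy, by Lemma \ref{lem_lin}(i),
\begin{align}\label{cov}
\|\Sigma_i\|\le C/n,\qquad\|n\Sigma_i-I\|_F\le C .
\end{align}
For a fixed unit vector $v$, the martingale $v^\top M_i$ has increments at most $C/n$ and total conditional variance at most $C$. Freedman's inequality \citep{freedman1975} gives
\begin{align*}
\mathbb P\big(\max_i|v^\top M_i|\ge\log n\big)\le2\exp(-c\log^2n).
\end{align*}
Applying this in the directions of the $nA$ rows of $GB$ and of $Br_{gt}$ proves the two statements that are linear in $M_i$.

For the last statement, fix $l\ge0$ and put $S_i=M_i-M_l$ for $i\ge l$. Then $\E\|S_i\|^2\le Cn$, and
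\begin{align*}
S_i^\top BS_i=\frac{2c_0}{n}\sum_{k=l+1}^iS_{k-1}^\top BY_k+\frac{c_0^2}{n^2}\sum_{k=l+1}^i\big(Y_k^\top BY_k-\tr B\Sigma_k\big)+\frac{c_0^2}{n^2}\sum_{k=l+1}^i\tr B\Sigma_k .
\end{align*}
The first two terms are martingales with variances $O(n)$ and $O(1/n)$. By \eqref{cov}, the third equals $(\tau_i-\tau_l)\tr B+O(\sqrt n)$. Doob's inequality yields
\begin{align}\label{doob}
\max_{i\ge l}\big|(M_i-M_l)^\top B(M_i-M_l)-(\tau_i-\tau_l)\tr B\big|=\OP(\sqrt n).
\end{align}

Fix $\delta>0$ and choose a grid of $O(1/\delta)$ indices, containing $0$, whose times $\tau_l$ have mesh at most $\delta$. By polarization, \eqref{doob} proves the claim for pairs of grid points. Since $e^\top M_i=0$, the case $B=\Pi$ of \eqref{doob} shows that $\|M_i\|^2\le(N+\oP(1))n$, and that $M_i$ lies within $\sqrt{(\delta+\oP(1))n}$ of its value at the preceding grid point, uniformly in $i$. Moving both indices to the grid thus changes $n^{-1}(M_l^\top BM_i-\tau_l\tr B)$ by at most $C\sqrt\delta+\oP(1)$. Letting $\delta\to0$ completes the proof.
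\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem_is}:}
\begin{proof}
We work on $\Omega_n$. By admissibility, $T$ is bounded and each $m_k$ is of order $n^3$. Let $\hat E_k\in\mathbb R^{n\times nA}$ be the average of $\delta_{s'}\delta_{(s,a)}^\top$ over batch $k$, and let $E_k=P^\top{\rm Diag}(\rho_{r_k})$ be its conditional mean.

We use the matrix Bernstein inequality \citep[Theorem 1.6]{tropp2012}. If $\Xi_i$ are independent centered $n_1\times n_2$ matrices of norm at most $a$, and both $\|\sum_i\E\,\Xi_i\Xi_i^\top\|$ and $\|\sum_i\E\,\Xi_i^\top\Xi_i\|$ are at most $v$, then
\begin{align*}
\mathbb P\Big(\Big\|\sum_i\Xi_i\Big\|\ge x\Big)\le(n_1+n_2)\exp\Big(-\frac{x^2}{2v+2ax/3}\Big).
\end{align*}
Apply it, conditionally on the past, to the centered summands of batch $k$. We may take $a=2$. We may also take $v=Cm_k/n$, since all entries of $\mu_{r_k}$ and $\rho_{r_k}$ are at most $C/n$ by Lemma \ref{lem_lin}(i). It follows that $\|\hat E_k-E_k\|=\OP(n^{-2}\sqrt{\log n})$.

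Let $\omega=\pi_{r_t}/\pi_{r_k}\in\mathbb R^{nA}$ and let $\bm 1\in\mathbb R^{nA}$ be the vector of ones. Lemma \ref{lem_lin}(ii) gives $\|\omega-\bm1\|\le C$. Since $\hat\mu_{k\to t}=\hat E_k\omega$ and $E_k\omega=P^\top(d_{r_k}\circ\pi_{r_t})$,
\begin{align*}
\hat\mu_{k\to t}-\mu_{r_t}=(\hat\mu_k-\mu_{r_k})+(\hat E_k-E_k)(\omega-\bm1)+G^\top\big((d_{r_k}-d_{r_t})\circ\pi_{r_t}\big).
\end{align*}
In the last term we replaced $P^\top$ by $G^\top$, as the entries of its argument sum to zero. The second term has norm $\OP(n^{-2}\sqrt{\log n})$, and the third has norm $O(n^{-2})$ by Lemma \ref{lem_lin}(ii). Multiplying by $n^2b_k/(c_0N_t)$ and summing over $k\le t$ proves the lemma.
\end{proof}

\end{document}
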